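\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Aiming with momentum: accelerated convergence of stochastic gradient methods for overparametrized problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Losses of overparametrized models are typically well behaved only on a ball around the initial point, and their minimizers form a curved set. In this setting, Liu, Drusvyatskiy, Belkin, Davis, and Ma showed that SGD matches the iteration complexity of gradient descent under two conditions, aiming and uniform aiming, on a ball whose radius is inversely proportional to the failure probability. In this work, we show that a stochastic gradient method with momentum needs no uniform aiming, works on a ball whose radius is independent of the failure probability, and with minibatches attains the accelerated square-root dependence on the condition number. No structure is imposed on the set of minimizers. We also prove that, under the same assumptions, constant-stepsize SGD can require quadratically more samples. Finally, for wide neural networks, we reduce the dependence of the width on the inverse failure probability from polynomial to logarithmic for plain SGD, and eliminate it with momentum.
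\end{abstract}

\section{Introduction}
Large machine learning models are trained to nearly zero loss by stochastic gradient methods, usually with momentum. Two features of such problems complicate the analysis. The solution set is not convex, so there is no single minimizer against which to measure progress. Moreover, regularity of the loss can usually be verified only near the initial point \cite{LZB22}, so one must prove that the iterates do not wander away.

Liu, Drusvyatskiy, Belkin, Davis, and Ma \cite{aim} addressed the first difficulty with the \emph{aiming} condition, which asks the negative gradient to correlate with the direction to the nearest minimizer. They addressed the second with an additional \emph{uniform aiming} condition. Their main theorem gives SGD the rate $\exp(-t/\kappa)$, where $\kappa$ is the condition number. It is natural to ask whether the second condition is needed and whether the rate can be improved. We answer both questions.

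\begin{quote}
With momentum, uniform aiming can be dropped and the ball need not grow with the confidence level. The rate is $\exp(-t/\kappa)$ with one sample per step, and improves to $\exp(-t/\sqrt{\kappa})$ with minibatches at the same order of total sample cost.
\end{quote}

\subsection{Outline of main results.}
Consider a loss $\cL(w)=\EE\,\ell(w,z)$ with nonnegative summands and a nonempty zero set $S$. Let $\beta$ and $\bar\beta\le\beta$ be Lipschitz constants of $\nabla\ell(\cdot,z)$ and $\nabla\cL$, respectively. We assume that every $w$ in a ball $B_r(w_0)$ has a nearest point $\bar w\in S$ satisfying
\begin{align}
\cL(w)&\ge\tfrac{\alpha}{2}\|w-\bar w\|^2,\tag{QG}\label{QG}\\
\langle\nabla\cL(w),w-\bar w\rangle&\ge\theta\cL(w).\tag{Aiming}\label{Aim}
\end{align}
Set $\kappa=\beta/\alpha$, $\bar\kappa=\bar\beta/\alpha$, and $d_0=\dist(w_0,S)$. The main result of \cite[Theorem 2.5]{aim} further assumes, for some $\rho\le\theta\alpha r$, the uniform aiming condition
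\begin{equation}\tag{UA}\label{UA}
\langle\nabla\cL(w),w-w'\rangle\ge\theta\cL(w)-\rho\dist(w,S)\qquad\forall w\in B_r(w_0),\ w'\in S\cap B_r(w_0).
\end{equation}
It concludes that if $r=\Omega(d_0/\delta)$, then with probability $1-\delta$, SGD shrinks the squared distance to $S$ by a factor $\varepsilon$ in $O(\kappa\theta^{-2}\log\frac1{\varepsilon\delta})$ iterations. We prove the following.

\begin{theorem}[Informal]\label{thm:inf1}
Suppose that \eqref{QG} and \eqref{Aim} hold with $r\ge49\,d_0\sqrt{(4+\log\bar\kappa)/\theta}$. Then a stochastic momentum method with restarts and batch size $b$ stays in $B_r(w_0)$, and for all $\varepsilon,\delta\in(0,\frac12)$ it shrinks the squared distance to $S$ by a factor $\varepsilon$, with probability $1-\delta$, in
$$O\left(\Big(\frac{\kappa}{b\,\theta^2}+\frac{\sqrt{\bar\kappa}}{\theta}\Big)\log\frac1{\varepsilon\delta}\right)\qquad\text{iterations.}$$
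\end{theorem}

If \eqref{UA} does hold, the same rate is available with $r=\Omega(d_0/\delta)$, so acceleration also holds under the hypotheses of \cite{aim}, up to absolute constants. Without \eqref{UA}, some change to the algorithm is necessary: we construct problems on which our method needs $O(\kappa)$ samples, while SGD with a given constant stepsize and batch size needs $\Omega(\kappa^2)$.

For neural networks we also improve the guarantee for plain SGD. The width required in \cite[Corollary 3.4]{aim} is $\tilde\Omega(n\,\delta^{-6l-2}\lambda^{-3l-3})$, where $n$ is the sample size, $l$ is the depth, and $\lambda$ bounds the spectrum of the normalized tangent kernel from below.

\begin{theorem}[Informal]
Consider least squares training of a smooth network of width $m$ with a linear output layer, from a typical initialization. If $m=\tilde\Omega(\lambda^{-3l-2}\log\frac1\delta)$, then with probability $1-\delta$, single-sample SGD with stepsize $\Theta(1)$ converges at the rate $\exp(-\Omega(t\lambda))$. If $m=\tilde\Omega(\lambda^{-3l-2})$, then the momentum method converges in expectation at the rate $\exp(-\Omega(t\min\{b\lambda,\sqrt\lambda\}))$.
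\end{theorem}

The main new tool is a potential function that uses the distance to $S$ at two points and never compares their projections. It lets us argue as though the nearest minimizer were fixed.

\subsection{Comparison to existing work.}
Table~\ref{tab} lists the closest guarantees. Under the Polyak--{\L}ojasiewicz (P{\L}) inequality alone, known bounds for SGD are quadratic in the condition number, both in expectation \cite{BBM} and with high probability \cite{GPP}. The same is true of the analysis of nonlinear least squares on a ball in \cite{OS}. Acceleration under the P{\L} inequality alone is impossible \cite{YFL}, although faster rates hold asymptotically near a smooth manifold of minimizers \cite{KK,KW}.

Acceleration is known when the gradient aims at one \emph{fixed} minimizer, as under strong quasar-convexity \cite{HSS,WW} or the angle condition of \cite{Her}. Nonunique minimizers of convex functions are treated in \cite{ADLR}. Closest to us, Gupta and Wojtowytsch \cite{GW} study momentum under aiming towards the nearest minimizer. In continuous time they allow a smooth manifold of minimizers, using monotonicity of the projection. In discrete time they require the projection to be affine and the negative curvature of $\cL$ to be small, and they pose relaxing the former as a problem for future work. Hermant et al.\ \cite{HADHR} weaken the assumptions on the set of minimizers using continuized momentum. To our knowledge, no earlier accelerated guarantee allows an arbitrary solution set with regularity only on a ball.

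Our iteration is a variant of Nesterov's method \cite{Nes} with a random extrapolation length. That idea comes from the continuized method of Even et al.\ \cite{Even}, whose use as a substitute for convexity is due to Wang and Wibisono \cite{WW}. A related uniform randomization appears in \cite{CMO}.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Geometry & Region or radius & Iterations\\\hline
\cite{BBM} & P{\L} & global & $\kappa\bar\kappa$\\\hline
\cite{HSS,WW}, exact gradients & aiming at a fixed point & global & $\sqrt{\bar\kappa}$\\\hline
\cite[Theorem 11]{GW}, exact gradients & aiming, affine $S$, curvature bound & global & $\sqrt{\bar\kappa}$\\\hline
\cite[Theorem 2.5]{aim} & aiming and \eqref{UA} & $d_0/\delta$ & $\kappa$\\\hline
\textbf{This work} & aiming & $d_0\sqrt{1+\log\bar\kappa}$ & $\kappa/b+\sqrt{\bar\kappa}$\\\hline
\end{tabular}
\caption{Guarantees for constant $\theta$. Logarithmic factors are omitted from the last column.}
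\label{tab}
\end{table}

\section{Main results}
We minimize $\cL(w)=\EE_{z\sim\mathcal P}\,\ell(w,z)$, where each $\ell(\cdot,z)$ is differentiable on $\R^d$. Balls are closed, $B\triangleq B_r(w_0)$, and $\proj_Q(w)$ is the set of nearest points to $w$ in $Q$. The following is the running assumption of \cite{aim}, with the last two items required only on the smaller ball. One may always take $\bar\beta=\beta$.

\begin{assumption}[Running assumptions]\label{ass}
{\rm There are constants $0<\alpha\le\bar\beta\le\beta$, $\theta\in(0,2]$, and $r>0$ for which the following hold.
\begin{enumerate}
\item {\bf (Interpolation)} The losses are nonnegative, $S=\{w:\cL(w)=0\}$ is closed, and $d_0\le r$.
\item {\bf (Smoothness)} On $B_{3r}(w_0)$, almost every $\nabla\ell(\cdot,z)$ is $\beta$-Lipschitz and $\nabla\cL$ is $\bar\beta$-Lipschitz.
\item {\bf (Quadratic growth)} Inequality \eqref{QG} holds on $B$.
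\item {\bf (Aiming)} Every $w\in B$ satisfies \eqref{Aim} for some $\bar w\in\proj_S(w)$.
\end{enumerate}}
\end{assumption}

Given a batch size $b$ and an initial weight $a_0\in[1/\bar\beta,1/\alpha]$, define the deterministic schedule
\begin{equation}\label{sched}
\tau_t=\min\Big\{\frac1{2\sqrt{\bar\beta a_t}},\frac{b\theta}{10\beta a_t}\Big\},\qquad
a_{t+1}=\min\Big\{\Big(1+\frac{\theta\tau_t}{32}\Big)a_t,\frac1\alpha\Big\}.
\end{equation}
The sequence $\tau_t\le\frac12$ is nonincreasing. Its final value and the resulting rate are
$$\tau_*=\min\Big\{\frac1{2\sqrt{\bar\kappa}},\frac{b\theta}{10\kappa}\Big\},\qquad q=\frac{\theta\tau_*}{64}.$$

\begin{framed}
\noindent\textbf{Algorithm 1} (SGD with momentum and restarts)

\smallskip\noindent\textbf{Initialize:} Set $v_0=w_0$ and draw $R\sim{\rm Unif}[0,r]$.

\noindent\textbf{For} $t=0,1,\ldots$ \textbf{do:} Draw $s_t\sim{\rm Unif}[0,1]$ and $z_{t,1},\ldots,z_{t,b}\sim\mathcal P$ independently, and set
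\begin{align*}
y_t&=w_t+s_t\tau_t(v_t-w_t),& g_t&=\frac1b\sum_{j=1}^b\nabla\ell(y_t,z_{t,j}),& h_t&=a_{t+1}\tau_t\frac{1-s_t}{1-s_t\tau_t},\\
w_{t+1}&=y_t-\tau_th_tg_t,& v_{t+1}&=v_t-h_tg_t.
\end{align*}
\textbf{Restart} from the initialization, with fresh randomness, as soon as
$$M_t\triangleq\|w_t-w_0\|+\tau_t\|v_t-w_t\|>R.$$
\end{framed}

The index $t$ counts steps within one run, and we write $u_t=v_t-w_t$. We let $\hat w_k$ be the current point after $k$ steps in total, so that $\hat w_k=w_0$ if the $k$-th step triggers a restart. By construction, all points $\hat w_k$ and all gradient queries lie in $B$. The method uses the constants in Assumption~\ref{ass} but no function values.

\subsection{Momentum with an arbitrary solution set}
The usual analysis of acceleration tracks $\frac12\|v_t-w^*\|^2$ for a fixed minimizer $w^*$. Aiming only controls the minimizer nearest to $y_t$, and this point moves, possibly discontinuously. We use the following substitute. For a nonempty closed set $Q$ and $\tau\in(0,\frac12]$, define
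\begin{equation}\label{G}
G_\tau(w,v)=\frac{\dist^2(w,Q)-(1-\tau)\dist^2(p,Q)}{2\tau}+\frac{\|v-w\|^2}{2(1-\tau)},\qquad\text{where}\quad p=\frac{w-\tau v}{1-\tau}.
\end{equation}
The point $p$ is the affine combination of $w$ and $v$ that the gradient step leaves unchanged.

\begin{lemma}[Two-point potential]\label{lem:G}
The following hold for all $w,v,e\in\R^d$ and every $\bar w\in\proj_Q(w)$.
\begin{enumerate}
\item $\frac12\|v-\bar w\|^2\le G_\tau(w,v)\le\dist^2(w,Q)+\frac32\|v-w\|^2$.
\item $G_{\tau'}(v+c(w-v),v)\le G_\tau(w,v)$ whenever $c\in(0,1]$ and $\tau'\in(0,\tau]$.
\item $G_\tau(w-\tau e,v-e)\le G_\tau(w,v)-\langle e,v-\bar w\rangle+\frac12\|e\|^2$.
\end{enumerate}
\end{lemma}

Thus moving $w$ towards $v$ costs nothing, and a gradient step acts on $G_\tau$ as it would on the squared distance from $v$ to the \emph{current} projection. Define the Lyapunov function
$$\Phi^Q_t=2a_t\cL(w_t)1_{w_t\in B}+G_{\tau_t}(w_t,v_t)+\frac{\|u_t\|^2}{2(1-\tau_t)},$$
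and let $\EE_t$ denote expectation conditioned on the first $t$ steps of a run.

\begin{lemma}[One-step progress]\label{lem:step}
Suppose that Assumption~\ref{ass} holds. Let $Q$ and $\rho\ge0$ be such that every $y\in B$ has a point $\bar y\in\proj_Q(y)$ with $\langle\nabla\cL(y),y-\bar y\rangle\ge\theta\cL(y)-\rho\dist(y,S)$. If $M_t\le r$, then
$$\EE_t\Phi^Q_{t+1}\le\Phi^Q_t-\frac{\theta\tau_t}{16}a_t\cL(w_t)-\frac{23}{48}\tau_t\|u_t\|^2-\frac12\EE_t\|h_tg_t\|^2+\rho\,\EE_t[h_t\dist(y_t,S)].$$
\end{lemma}

The main case is $Q=S$ and $\rho=0$. There we write $\Phi_t=\Phi_t^S$, so that
$$\Phi_0=2a_0\cL(w_0)+\tfrac12d_0^2.$$

\subsection{Momentum under regularity on a ball $B_r(w_0)$}
The terms $\|u_t\|^2$ and $\|h_tg_t\|^2$ in Lemma~\ref{lem:step} bound the length of the trajectory, which is why uniform aiming is not needed. Since the threshold $R$ is random, a step triggers a restart with probability at most proportional to its length. Late restarts are therefore exponentially rare, and we arrive at our main theorem.

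\begin{theorem}[Accelerated convergence on a ball]\label{thm:main}
Suppose that Assumption~\ref{ass} holds with
$$r\ge40\sqrt{\frac{\Phi_0}{\theta}\Big(4+\log\frac1{\alpha a_0}\Big)}.$$
Then Algorithm 1 satisfies $\EE\dist^2(\hat w_k,S)\le11\,\Phi_0\,e^{-qk/4}$ for all $k\ge0$. In particular, for any $\varepsilon,\delta\in(0,1)$, we have $\dist^2(\hat w_k,S)\le\varepsilon\Phi_0$ with probability at least $1-\delta$ whenever
$$k\ge\max\Big\{\frac{2560\,\kappa}{b\,\theta^2},\frac{512\sqrt{\bar\kappa}}{\theta}\Big\}\log\frac{11}{\varepsilon\delta}.$$
\end{theorem}

The constants have not been optimized. The two extreme choices of $a_0$ give the following.
\begin{itemize}
\item If $a_0=1/\bar\beta$, then $\Phi_0\le\frac32d_0^2$ and $r\ge49\,d_0\sqrt{(4+\log\bar\kappa)/\theta}$ suffices. This is Theorem~\ref{thm:inf1}.
\item If $a_0=1/\alpha$, then $\Phi_0\le3\cL(w_0)/\alpha$ and $r\ge140\sqrt{\cL(w_0)/(\alpha\theta)}$ suffices. For constant $\theta$, this is the order of the radius used for full gradient descent in \cite{LZB22,OS}.
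\end{itemize}

For all $b\le\max\{1,\kappa/(\theta\sqrt{\bar\kappa})\}$, the total number of samples is $O(\kappa\theta^{-2}\log\frac{11}{\varepsilon\delta})$, as in \cite{aim}. For constant $\theta$, neither term in the iteration count can be removed. The term $\sqrt{\bar\kappa}$ is needed for strongly convex quadratics \cite{NY}. For the term $\kappa/b$, let $\ell(w,z)$ equal $\frac\beta2\|w-w^*\|^2$ with probability $1/\kappa$ and zero otherwise. With probability $(1-1/\kappa)^{bk}$, the first $k$ batches reveal nothing about $w^*$; a similar event is used in \cite{GPP}.

Next we record what a single run achieves. Let $N_\varrho=\inf\{t:M_t>\varrho\}$.

\begin{theorem}[Convergence without restarts]\label{thm:single}
Suppose that Assumption~\ref{ass} holds, and perform one run of Algorithm 1 with $a_0=1/\bar\beta$ and $R=r$. Then
$$\EE[\dist^2(w_t,S)1_{N_r>t}]\le17\,d_0^2\,e^{-qt}\qquad\forall t\ge0.$$
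If \eqref{UA} also holds with $\rho\le\theta\alpha r$, then $\PP(N_r<\infty)\le Cd_0/r$ for an absolute constant $C$.
\end{theorem}

Up to absolute constants, this is \cite[Theorem 2.5]{aim} with $\kappa/\theta^2$ replaced by $\kappa/(b\theta^2)+\sqrt{\bar\kappa}/\theta$. If Assumption~\ref{ass} holds globally, letting $r\to\infty$ gives the accelerated rate with no restarts and no use of \eqref{UA}.

\section{Consequences for least squares and wide networks.}
We now take $\ell(w,i)=\frac12F_i(w)^2$, where $i$ is uniform on $\{1,\ldots,n\}$ and each $F_i$ is $C^2$-smooth. Let $J(w)$ be the matrix with rows $\nabla F_i(w)^\top/\sqrt n$.

\begin{assumption}[Near linearity]\label{ass:nls}
{\rm There are $\lambda,\Gamma,H,r>0$ such that $J(w_0)J(w_0)^\top\succeq\lambda I$, every $i$ satisfies $\|\nabla F_i(w_0)\|\le\Gamma$ and $\|\nabla^2F_i\|_{\rm op}\le H$ on $B_{3r}(w_0)$, and
$$r\ge280\sqrt{\cL(w_0)/\lambda},\qquad Hr\le\sqrt\lambda/6.$$}
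\end{assumption}

\begin{lemma}\label{lem:nls}
Assumption~\ref{ass:nls} implies Assumption~\ref{ass} with $\alpha=\lambda/4$, $\bar\beta=\beta=4\Gamma^2$, and $\theta=1$. Moreover, $d_0\le r/4$.
\end{lemma}

Theorem~\ref{thm:main} therefore applies with $a_0=1/\alpha$. For this class, even plain SGD is exponentially unlikely to escape. Near linearity confines the iterates for a long time whichever samples are drawn, much as in \cite{JT}. By the end of that time, the steps are too short to reach the boundary.

\begin{theorem}[Exponentially small escape probability]\label{thm:sgd}
Suppose that Assumption~\ref{ass:nls} holds, and run single-sample SGD, $w_{t+1}=w_t-\eta\nabla\ell(w_t,i_t)$, with $\eta=1/(8\Gamma^2)$. Fix $\varepsilon,\delta\in(0,1)$ and $t\ge\frac{128\Gamma^2}\lambda\log\frac1{\varepsilon\delta}$. With probability at least
$$1-\exp\Big(-\frac\lambda{8H^2r^2}\Big)-\delta,$$
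the entire trajectory lies in $B$ and $\dist^2(w_t,S)\le\varepsilon d_0^2$.
\end{theorem}

Now let $F_i(w)=f(w;x_i)-y_i$ for the network of \cite[Section 3]{aim}. It has depth $l$, width $m$, a smooth Lipschitz activation, a linear output layer, bounded inputs, and standard Gaussian initial weights in the tangent kernel scaling. Transition to linearity (\cite{LZB20}; see \cite[Theorem 3.2]{aim}) states that for a fixed $r\ge1$, with high probability over $w_0$,
\begin{equation}\label{hess}
\|\nabla^2f(w;x_i)\|_{\rm op}=\tilde O(r^{3l}/\sqrt m)\qquad\forall w\in B_{3r}(w_0),\ i=1,\ldots,n.
\end{equation}
Fix $\lambda\in(0,1]$ and a constant $\Gamma\ge1$, and put $r=280\,\Gamma/\sqrt\lambda$. Call $w_0$ \emph{regular} if \eqref{hess} holds, $J(w_0)J(w_0)^\top\succeq\lambda I$, $\cL(w_0)\le\Gamma^2$, and $\max_i\|\nabla F_i(w_0)\|\le\Gamma$. These are the usual initialization events of the tangent kernel regime.

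\begin{corollary}[Wide neural networks]\label{cor}
Let $w_0$ be regular and $\varepsilon,\delta\in(0,\frac12)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item If $m=\tilde\Omega(\lambda^{-3l-2}\log\frac1\delta)$, then single-sample SGD with stepsize $\Theta(1)$ reaches $\dist^2(w_t,S)\le\varepsilon d_0^2$ in $O(\frac1\lambda\log\frac1{\varepsilon\delta})$ iterations.
\item If $m=\tilde\Omega(\lambda^{-3l-2})$, then Algorithm 1 reaches $\dist^2(\hat w_k,S)\le\varepsilon\cL(w_0)/\lambda$ in $O((\frac1{b\lambda}+\frac1{\sqrt\lambda})\log\frac1{\varepsilon\delta})$ iterations.
\end{enumerate}
\end{corollary}

\section{Why plain SGD does not suffice}
One might hope that a better analysis would give Theorem~\ref{thm:main} with $b=1$ for plain SGD. It cannot. Sampling noise can sustain a drift parallel to $S$ that carries SGD out of the ball before it makes progress, and suppressing this drift forces a small stepsize. We only consider $\eta\le2/\beta$, since larger stepsizes diverge on $\frac\beta2\|w\|^2$.

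\begin{theorem}[Lower bound for SGD]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For any $\kappa\ge16$, $r\ge1$, $b\in\mathbb N$, $\eta\in(0,2/\kappa]$, and $\delta\in(0,1)$, there is a problem satisfying Assumption~\ref{ass} with $\alpha=\theta=d_0=1$, $\bar\beta=\beta=\kappa$, and $\cL(w_0)\le1$, on which SGD with stepsize $\eta$ and batch size $b$ satisfies, with probability at least $1-\delta$,
$$\dist(w_t,S)\ge\tfrac12\qquad\text{for all }t\le\frac{c\,\kappa^2}{b\,r^2}.$$
\end{theorem}

With $r=140$, SGD thus needs $\Omega(\kappa^2)$ samples to halve the distance to $S$. By Theorem~\ref{thm:main}, Algorithm 1 does so on the same problems with $O(\kappa)$ samples, taken one at a time.

\section{Conclusion}
Aiming and quadratic growth on a ball suffice for accelerated stochastic optimization in the interpolation regime, whatever the shape of the solution set. Momentum has two roles: it lets minibatches reduce the iteration count to $\sqrt{\bar\kappa}$, and it keeps the trajectory short where plain SGD drifts away. We do not know whether the factor $\sqrt{\log\bar\kappa}$ in the radius or the dependence on $\theta$ is optimal.

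\appendix
\section{Missing proofs}
Throughout, we fix a point $\bar w_0\in\proj_S(w_0)$.

\subsection{Proof of Lemma~\ref{lem:G}}
Write $d(\cdot)=\dist(\cdot,Q)$ and $u=v-w$. Since $w=(1-\tau)p+\tau v$, expanding squares gives
\begin{equation}\label{ident}
\frac{\|w-x\|^2-(1-\tau)\|p-x\|^2}{2\tau}+\frac{\|u\|^2}{2(1-\tau)}=\frac12\|v-x\|^2\qquad\forall x\in\R^d.
\end{equation}
Taking $x=\bar w$, we obtain
\begin{equation}\label{split}
G_\tau(w,v)=\tfrac12\|v-\bar w\|^2+E,\qquad E=\tfrac{1-\tau}{2\tau}\big(\|p-\bar w\|^2-d(p)^2\big)\ge0.
\end{equation}
This is the lower bound in item 1. For the upper bound, note that $d(w)^2-d(p)^2\le2d(w)\|w-p\|$ and $\|w-p\|=\frac\tau{1-\tau}\|u\|$. Hence
$$G_\tau(w,v)\le\tfrac12d(w)^2+d(w)\|u\|+\|u\|^2\le d(w)^2+\tfrac32\|u\|^2.$$

For item 3, the pair $(w-\tau e,v-e)$ has the same point $p$ as $(w,v)$. Bound $d(w-\tau e)\le\|w-\tau e-\bar w\|$ and apply \eqref{ident} to the new pair with $x=\bar w$. This yields $G_\tau(w-\tau e,v-e)\le\frac12\|v-e-\bar w\|^2+E$. Subtracting \eqref{split} proves the claim.

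For item 2, we use the classical fact that
$$\psi(x)=\tfrac12d(x)^2-\tfrac12\|x\|^2=\inf_{x'\in Q}\big\{\tfrac12\|x'\|^2-\langle x',x\rangle\big\}$$
is concave. By \eqref{ident} with $x=0$,
$$G_\tau(w,v)-\tfrac12\|v\|^2=\frac{\psi(w)-(1-\tau)\psi(p)}\tau.$$
The right side is the value at $0$ of the affine function interpolating the concave function $\phi(\xi)=\psi(v+\xi(w-v))$ at the nodes $1$ and $1/(1-\tau)$. For $G_{\tau'}(v+c(w-v),v)$ the nodes are $c\le1$ and $c/(1-\tau')\le1/(1-\tau)$. For nodes $0<\xi_1<\xi_2$ with chord slope $\varsigma$, the value at $0$ is $\phi(\xi_1)-\xi_1\varsigma=\phi(\xi_2)-\xi_2\varsigma$. By concavity, decreasing one node while fixing the other cannot decrease $\varsigma$, and so cannot increase this value. Decreasing the left node first and then the right node completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:step}}
We first recall a moment bound from \cite{aim}. Let $y\in B$. Almost surely $\nabla\ell(\bar w_0,z)=0$, so $\|\nabla\ell(y,z)\|\le2\beta r$ and $y-\nabla\ell(y,z)/\beta\in B_{3r}(w_0)$. The descent lemma and nonnegativity give $\|\nabla\ell(y,z)\|^2\le2\beta\ell(y,z)$. The same argument applies to $\cL$. Thus a minibatch gradient $g$ at $y$ satisfies
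\begin{equation}\label{moment}
\|\nabla\cL(y)\|^2\le2\bar\beta\cL(y),\qquad\EE\|g\|^2\le\|\nabla\cL(y)\|^2+\tfrac{2\beta}b\cL(y).
\end{equation}

Drop the index $t$, mark the next iterate by $+$, and write $a=a_{t+1}$. Since $M_t\le r$, we have $y\in B$ for every $s\in[0,1]$. Since $\theta\tau\le1$, the schedule gives $a\le\frac{33}{32}a_t$, and therefore
\begin{equation}\label{params}
\bar\beta a\tau^2\le\tfrac12,\qquad(1-s)a\tau\le h\le a\tau\le\tfrac{b\theta}{8\beta}.
\end{equation}
Let $\Psi$ and $\Psi^+$ be the Lyapunov function at $(w,v)$ and $(w^+,v^+)$, both formed with the parameters $a$ and $\tau$. The schedule and item 2 of Lemma~\ref{lem:G} imply
\begin{equation}\label{switch}
\Psi\le\Phi_t^Q+\tfrac{\theta\tau}{16}a_t\cL(w),\qquad\Phi^Q_{t+1}\le\Psi^+.
\end{equation}
The three terms of $\Psi^+$ satisfy
\begin{align*}
2a\cL(w^+)1_{w^+\in B}&\le2a\cL(y)-2a\tau h\langle\nabla\cL(y),g\rangle+\bar\beta a\tau^2\|hg\|^2,\\
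G_\tau(w^+,v^+)&\le G_\tau(w,v)-h\langle g,v-y\rangle-h\langle g,y-\bar y\rangle+\tfrac12\|hg\|^2,\\
\frac{\|u^+\|^2}{2(1-\tau)}&\le\frac{(1-s\tau)^2\|u\|^2}{2(1-\tau)}-h\langle g,v-y\rangle+\tfrac12\|hg\|^2.
\end{align*}
The first is the descent lemma when $w^+\in B$; otherwise it holds because its right side is nonnegative by \eqref{moment}. The second follows from item 3 of Lemma~\ref{lem:G} at $(y,v)$, followed by item 2. The third follows from $u^+=v-y-(1-\tau)hg$ and $v-y=(1-s\tau)u$.

Add the three inequalities and average over the batch, with $s$ fixed. By \eqref{moment} and \eqref{params},
$$-2a\tau h\|\nabla\cL(y)\|^2\le-2h^2\|\nabla\cL(y)\|^2\le-2\EE_t[\|hg\|^2\mid s]+\tfrac\theta2h\cL(y).$$
Apply the hypothesis on $\bar y$ and average over $s$. Since $\EE(1-s\tau)^2=1-\tau+\tau^2/3\le1-\tau(1-\tau)$, we obtain
\begin{align}
\EE_t\Psi^+\le\Psi&+2\EE_t\big[a(\cL(y)-\cL(w))-h\langle\nabla\cL(y),v-y\rangle\big]\notag\\
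&-\tfrac\theta2\EE_t[h\cL(y)]-\tfrac\tau2\|u\|^2-\tfrac12\EE_t\|hg\|^2+\rho\,\EE_t[h\dist(y,S)].\label{almost}
\end{align}
The expectation of the bracket vanishes. Indeed, with $\varphi(s)=\cL(w+s\tau u)$ we have $h\langle\nabla\cL(y),v-y\rangle=a(1-s)\varphi'(s)$, and integration by parts gives
$$\int_0^1(1-s)\varphi'(s)\,ds=\int_0^1(\varphi(s)-\varphi(0))\,ds.$$

Finally, the descent lemma, Young's inequality, and \eqref{moment} give $\cL(w)\le2\cL(y)+\bar\beta s^2\tau^2\|u\|^2$. Using \eqref{params} and $\int_0^1(1-s)s^2\,ds=\frac1{12}$, we deduce
$$\tfrac\theta2\EE_t[h\cL(y)]\ge\tfrac{\theta a\tau}2\Big(\tfrac14\cL(w)-\tfrac{\bar\beta\tau^2}{24}\|u\|^2\Big)\ge\tfrac{\theta\tau}8a_t\cL(w)-\tfrac\tau{48}\|u\|^2.$$
Substituting into \eqref{almost} and using \eqref{switch} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with two estimates on the schedule. Let $T=\inf\{t:a_t=1/\alpha\}$.

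\begin{lemma}\label{lem:sched}
We have $T\le66/(\theta\tau_*)$ and $\theta\sum_{t<T}\tau_t\le1+33\log\frac1{\alpha a_0}$.
\end{lemma}
\begin{proof}
For $t\le T-2$, we have $a_{t+1}=(1+x)a_t$ with $x=\theta\tau_t/32\le1/32$. Since $\sqrt{1+x}\ge1+\frac x{2+x}$ and $\tau_t\ge\tau_*/\sqrt{\alpha a_t}$, it follows that $\sqrt{\alpha a_{t+1}}\ge\sqrt{\alpha a_t}+\theta\tau_*/65$. Hence $T-1\le65/(\theta\tau_*)$, which gives the first bound. Similarly, $\log(a_{t+1}/a_t)\ge\frac x{1+x}\ge\theta\tau_t/33$. Summing over $t\le T-2$ and bounding the last term by $1$ gives the second.
\end{proof}

\paragraph{Contraction within a run.} Consider one run, continued until time $N_r\ge N_R$. Its trajectory is independent of $R$. For $t<N_r$, set $\Delta_t=\tau_t\|u_t\|+2\tau_t\|h_tg_t\|$. The bounds $\|w_{t+1}-w_t\|\le\tau_t(\|u_t\|+\|h_tg_t\|)$ and $\|u_{t+1}\|\le\|u_t\|+\|h_tg_t\|$ imply
\begin{equation}\label{Minc}
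M_{t+1}\le M_t+\Delta_t.
\end{equation}
By Cauchy--Schwarz and $3\tau_t+8\tau_t^2\le7\tau_t$,
$$\Delta_t^2\le7\tau_t\big(\tfrac13\tau_t\|u_t\|^2+\tfrac12\|h_tg_t\|^2\big).$$
For $T\le t<N_r$, item 1 of Lemma~\ref{lem:G} and \eqref{QG} give $\Phi_t\le4a_t\cL(w_t)+\frac52\|u_t\|^2$, and therefore
$$q\Phi_t\le\tfrac{\theta\tau_t}{16}a_t\cL(w_t)+\tfrac5{64}\tau_t\|u_t\|^2.$$
As $\frac{23}{48}-\frac5{64}\ge\frac13$, Lemma~\ref{lem:step} yields, on the event $\{N_r>t\}$,
$$\EE_t\Phi_{t+1}\le(1-q1_{t\ge T})\Phi_t-\frac{\EE_t\Delta_t^2}{7\tau_t}.$$
Let $\pi_t=(1-q)^{-\max\{t-T,0\}}$. Multiply by $\pi_{t+1}1_{N_r>t}$, take expectations, and telescope, using $\Phi_t\ge0$. We obtain
\begin{equation}\label{tele}
\EE[\Phi_t1_{N_r>t}]\le\frac{\Phi_0}{\pi_t},\qquad\sum_{t\ge0}\frac{\pi_{t+1}}{\tau_t}\EE[\Delta_t^21_{N_r>t}]\le7\Phi_0.
\end{equation}
Item 1 of Lemma~\ref{lem:G} also shows that, for $\bar w_t\in\proj_S(w_t)$,
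\begin{equation}\label{distPhi}
\dist(y,S)\le\|u_t\|+\|v_t-\bar w_t\|\le2\sqrt{\Phi_t}\qquad\forall y\in[w_t,v_t].
\end{equation}
Lemma~\ref{lem:sched} gives $qT\le\frac{33}{32}$, so $1/\pi_t\le e^{-q(t-T)/4}\le1.3\,e^{-qt/4}$. Consequently,
\begin{equation}\label{run}
\EE[\dist^2(w_t,S)1_{N_R>t}]\le5.2\,\Phi_0\,e^{-qt/4}.
\end{equation}

\paragraph{The restart time.} The event $\{N_R=t+1\}$ requires $N_r>t$ and $M_t\le R<M_{t+1}$. Conditioning on the trajectory and using \eqref{Minc}, we find $\PP(N_R=t+1)\le\frac1r\EE[\Delta_t1_{N_r>t}]$. Cauchy--Schwarz and \eqref{tele} now give
$$\EE[e^{qN_R/4}1_{N_R<\infty}]\le\frac{\sqrt{7\Phi_0}}r\Big(\sum_{t\ge0}\frac{\tau_te^{q(t+1)/2}}{\pi_{t+1}}\Big)^{1/2}.$$
By Lemma~\ref{lem:sched}, the sum is at most
$$e^{qT/2}\Big(\sum_{t<T}\tau_t+\tau_*\sum_{j\ge1}e^{-qj/2}\Big)\le\frac{1.7}\theta\Big(129+33\log\frac1{\alpha a_0}\Big)\le\frac{57}\theta\Big(4+\log\frac1{\alpha a_0}\Big).$$
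Since $7\cdot57<20^2$, the assumption on $r$ implies $\EE[e^{qN_R/4}1_{N_R<\infty}]\le\frac12$.

\paragraph{Combining the runs.} Let $K_0=0$, and let $K_i$ be the total step count at the $i$-th restart, with $K_i=\infty$ if there is none. The runs are independent and identically distributed, so $\EE[e^{qK_i/4}1_{K_i<\infty}]\le2^{-i}$. Decomposing according to the run active at step $k$ and using \eqref{run}, we conclude that
$$\EE\dist^2(\hat w_k,S)\le\sum_{i\ge0}\sum_{j\le k}\PP(K_i=j)\cdot5.2\,\Phi_0\,e^{-q(k-j)/4}\le11\,\Phi_0\,e^{-qk/4}.$$
Markov's inequality gives the final claim.\qed

\subsection{Proof of Theorem~\ref{thm:single}}
The estimates \eqref{tele} and \eqref{distPhi} did not use the lower bound on $r$ in Theorem~\ref{thm:main}. They give the first claim, since $4\Phi_0/\pi_t\le6d_0^2e^{33/32}e^{-qt}\le17d_0^2e^{-qt}$.

For the second claim, we may assume $d_0\le r/2$. By \eqref{UA}, Lemma~\ref{lem:step} applies with $Q=\{\bar w_0\}$, and $\Phi_0^Q=\Phi_0$. The product $a_j\tau_j$ is nondecreasing in $j$, so $h_j\le\frac{33}{32}\tau_*/\alpha$. Moreover, $\sum_j\pi_j^{-1/2}\le T+2/q\le194/(\theta\tau_*)$. Using \eqref{tele}, \eqref{distPhi}, and $\rho\le\theta\alpha r$, we get
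$$\EE\Phi^Q_{t\wedge N_r}\le\Phi_0+\rho\sum_{j\ge0}\EE[h_j\dist(y_j,S)1_{N_r>j}]\le\Phi_0+401\,r\sqrt{\Phi_0}.$$
At the time $j=N_r$, we have
$$r<M_j\le d_0+\|v_j-\bar w_0\|+\tfrac32\|u_j\|\le d_0+3\sqrt{\Phi_j^Q},$$
and hence $\Phi_j^Q\ge r^2/36$. Markov's inequality gives $\PP(N_r\le t)\le36(\Phi_0+401r\sqrt{\Phi_0})/r^2$. Letting $t\to\infty$ and using $\Phi_0\le\frac32d_0^2$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:nls}}
The argument follows \cite{aim}, without the step that verifies \eqref{UA}. On $B_{3r}(w_0)$ we have $\|J(w)-J(w_0)\|_{\rm op}\le3rH\le\sqrt\lambda/2$. Thus $\phi=\sqrt{2\cL}$ satisfies $\|\nabla\phi\|\ge c\triangleq\sqrt\lambda/2$ wherever it is positive on that ball.

Suppose that $w\in B$ and $\phi(w)<2rc$. For $c'\in(\phi(w)/(2r),c)$, a minimizer of $\phi+c'\|\cdot-w\|$ over $B_{2r}(w)$ lies within $\phi(w)/c'<2r$ of $w$. It is therefore an interior point, and it must be a zero of $\phi$, since otherwise $\|\nabla\phi\|\le c'$ there. Letting $c'\uparrow c$ gives $\dist(w,S)\le\phi(w)/c$. In particular, $d_0\le r/4$. If instead $\phi(w)\ge2rc$, then $\dist(w,S)\le2r\le\phi(w)/c$ as well. This proves \eqref{QG} with $\alpha=\lambda/4$.

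For $w\in B$ and $x\in S\cap B_{3r}(w_0)$, Taylor's theorem gives
\begin{equation}\label{taylor}
|\langle\nabla F_i(w),w-x\rangle-F_i(w)|\le\tfrac H2\|w-x\|^2.
\end{equation}
For $x\in\proj_S(w)$, the right side is at most $Hr\dist(w,S)\le\phi(w)/3$. Therefore $\langle\nabla\cL(w),w-x\rangle\ge\frac23\phi(w)^2\ge\cL(w)$.

Finally, $\lambda\le\Gamma^2$, so on $B_{3r}(w_0)$ we have $\|\nabla F_i\|\le\frac32\Gamma$ and $|F_i|=|F_i-F_i(\bar w_0)|\le6\Gamma r$. Hence $\|\nabla^2\ell(\cdot,i)\|_{\rm op}\le\frac94\Gamma^2+6\Gamma rH\le4\Gamma^2$.\qed

\subsection{Proof of Theorem~\ref{thm:sgd}}
Set $V_t=\|w_t-\bar w_0\|^2$, $U_t=\dist^2(w_t,S)$, $X_t=|F_{i_t}(w_t)|$, and $N=\inf\{t:V_t>r^2/4\}$. Note that $w_t\in B$ for $t<N$. Let $\mu=\eta\lambda/16$. On $\{N>t\}$, aiming, the bound $\|\nabla\ell\|^2\le2\beta\ell$, and \eqref{QG} give
$$\EE_tU_{t+1}\le U_t-2\eta(1-\beta\eta)\cL(w_t)=U_t-\eta\cL(w_t)\le(1-\mu)U_t-\tfrac\eta4\EE_tX_t^2.$$
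Telescoping yields
\begin{equation}\label{sgdtele}
\EE[U_t1_{N>t}]\le(1-\mu)^td_0^2,\qquad\sum_{t\ge0}(1-\mu)^{-t-1}\EE[X_t^21_{N>t}]\le4d_0^2/\eta.
\end{equation}
Next, \eqref{taylor} with $x=\bar w_0$ and the bound $\eta\|\nabla F_i\|^2\le1$ show that for $t<N$, whichever sample is drawn,
$$V_{t+1}-V_t\le\eta\big(\tfrac14Hr^2X_t-X_t^2\big)\le\min\big\{\tfrac1{64}\eta H^2r^4,\ \tfrac14\eta Hr^2X_t\big\}.$$
Let $t_0=\lfloor4/(\eta H^2r^2)\rfloor$. The increments with $t<\min\{t_0,N\}$ add up to at most $r^2/16$, and $V_0\le r^2/16$. Therefore $N<\infty$ forces $\eta H\sum_{t_0\le t<N}X_t\ge\frac12$. By Markov's inequality, Cauchy--Schwarz, and \eqref{sgdtele},
$$\PP(N<\infty)\le2\eta H\sqrt{\frac{4d_0^2}\eta\cdot\frac{(1-\mu)^{t_0+1}}\mu}\le\frac{16Hd_0}{\sqrt\lambda}\exp\Big(-\frac\lambda{8H^2r^2}\Big).$$
The prefactor is at most $4Hr/\sqrt\lambda\le1$. Applying Markov's inequality to the first bound in \eqref{sgdtele}, with $\mu=\lambda/(128\Gamma^2)$, finishes the proof.\qed

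\subsection{Proof of Corollary~\ref{cor}}
With $r=\Theta(\lambda^{-1/2})$ and $H$ given by \eqref{hess}, we have $\lambda/(H^2r^2)=\tilde\Omega(m\lambda^{3l+2})$. Either width requirement makes this ratio at least $36$, so Assumption~\ref{ass:nls} holds. The first also makes it at least $8\log(2/\delta)$, and item 1 follows from Theorem~\ref{thm:sgd} with $\delta/2$ in place of $\delta$. Item 2 follows from Lemma~\ref{lem:nls} and Theorem~\ref{thm:main} with $a_0=1/\alpha$.\qed

\section{A bad example for SGD}
We prove Theorem~\ref{thm:lower}. The idea is to build a function that takes the same value, and has the same nonzero gradient, at every point SGD is likely to visit. Smoothness permits this because the noise keeps these points far apart. We need Ilmanen's insertion lemma, which we prove by the convex envelope argument used in \cite{ALM}.

\begin{lemma}[Insertion]\label{lem:ins}
Let $f^-\le f^+$ be real functions on a Euclidean space such that $f^-+\frac K2\|\cdot\|^2$ is convex and $f^+-\frac K2\|\cdot\|^2$ is concave. Then some function $f$ with $K$-Lipschitz gradient satisfies $f^-\le f\le f^+$.
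\end{lemma}
\begin{proof}
The function $g=f^++\frac K2\|\cdot\|^2$ satisfies $g(x+e)+g(x-e)-2g(x)\le2K\|e\|^2$. Its convex envelope $\check g$ satisfies the same inequality, as one sees by translating all points of a convex combination by $\pm e$. Set $f=\check g-\frac K2\|\cdot\|^2$. Since $f^-+\frac K2\|\cdot\|^2$ is a convex minorant of $g$, we have $f^-\le f\le f^+$. Both functions $\frac K2\|\cdot\|^2\pm f$ are convex, so $\nabla f$ exists and is $K$-Lipschitz.
\end{proof}

\paragraph{The drift.} Set
$$\gamma=\frac\eta b,\quad K=\frac\kappa4,\quad A=\frac1{80},\quad\sigma=\sqrt{KA},\quad\mu=\frac K2\sqrt{\gamma A},\quad t_1=\Big\lfloor\frac1{2\eta}\Big\rfloor,$$
and fix an integer $n\ge(bt_1)^2/\delta$. Let $e_0,\ldots,e_n$ be the standard basis of $\R^{n+1}$. For $I\subseteq\{1,\ldots,n\}$, define
$$x^I=\gamma\sum_{i\in I}(\mu e_0+\sigma e_i),\qquad P_I^\pm(x)=A-\mu\langle e_0,x-x^I\rangle\pm\tfrac K2\|x-x^I\|^2.$$
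Since $\mu^2/(2K)=\gamma KA/8\le A$, we have $P_I^+\ge0$ and $P_I^-\le2A$. For any two sets $I$ and $I'$,
$$\mu\langle e_0,x^{I'}-x^I\rangle\le\gamma\mu^2|I\triangle I'|=\tfrac K4\gamma^2\sigma^2|I\triangle I'|\le\tfrac K4\|x^I-x^{I'}\|^2\le\tfrac K2\big(\|x-x^I\|^2+\|x-x^{I'}\|^2\big),$$
which means that $P_{I'}^-\le P_I^+$. Lemma~\ref{lem:ins} thus applies to $f^-=\max\{0,\max_IP_I^-\}$ and $f^+=\min\{2A,\min_IP_I^+\}$. The resulting function $f$ has values in $[0,2A]$. It lies between $P_I^-$ and $P_I^+$, so $\nabla f(x^I)=-\mu e_0$ for every $I$.

\paragraph{The losses.} For $w=(\xi,x)\in\R\times\R^{n+1}$ and $i$ uniform on $\{1,\ldots,n\}$, define
$$\ell(w,i)=\tfrac12\xi^2+\chi(\xi)f_i(x),\qquad f_i(x)=f(x)+A\big(1-\sin(\sigma x_i/A)\big),$$
where $\chi(\xi)=\sin^2(\pi\min\{|\xi|,\frac12\})$. Let $w_0=(1,0)$. Each $f_i$ has values in $[0,\frac1{20}]$ and a $\frac\kappa2$-Lipschitz gradient, so $\|\nabla f_i\|^2\le\kappa/20$. Also, $|\chi'|\le\pi$ and $\chi'$ is $2\pi^2$-Lipschitz. Hence $\nabla\ell(\cdot,i)$ is Lipschitz with constant
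$$1+\tfrac{\pi^2}{10}+2\pi\sqrt{\kappa/20}+\tfrac\kappa2\le2+\sqrt{2\kappa}+\tfrac\kappa2\le\kappa.$$
From $\chi(\xi)\le\pi^2\xi^2$ we get $\frac12\xi^2\le\cL(w)\le\xi^2$, so $S=\{\xi=0\}$. From $\xi\chi'(\xi)\ge0$ we get $\xi\,\partial_\xi\cL(w)\ge\xi^2\ge\cL(w)$. Thus Assumption~\ref{ass} holds with the stated constants.

\paragraph{The trajectory.} With probability at least $1-\delta$, the first $bt_1$ sampled indices are distinct. Work on this event, and let $I_t$ be the set of indices drawn in the first $t$ steps. If $\xi\ge\frac12$ and $i\notin I$, then $\nabla\ell((\xi,x^I),i)=(\xi,-\mu e_0-\sigma e_i)$. Since $(1-\eta)^t\ge\frac12$ for $t\le t_1$, induction gives
$$w_t=\big((1-\eta)^t,x^{I_t}\big),\qquad\langle e_0,x^{I_t}\rangle=\eta\mu t\qquad\forall t\le t_1.$$
In particular, $\dist(w_t,S)\ge\frac12$ for all $t\le\frac1{2\eta}$. There are two cases.

If $\mu\le12r$, then the identity $\mu^2=\kappa^2\eta/(5120\,b)$ gives $\frac1{2\eta}\ge c\kappa^2/(br^2)$ with $c=1/(288\cdot5120)$, and the theorem follows.

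If $\mu>12r$, then $\eta\le\frac18$ gives $\eta\mu(t_1-1)\ge\mu/4>3r$, so SGD leaves $B_{3r}(w_0)$. Choose a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,\eta\mu(t_1-1)]$ and $1$ on $[\eta\mu t_1,\infty)$. Replace each loss by $(1-\zeta(x_0))\ell(w,i)+\zeta(x_0)$. This changes neither the losses on $B_{3r}(w_0)$, nor the nearest minimizers of points in that ball, nor the iterates $w_0,\ldots,w_{t_1}$. The new zero set is a closed subset of $\{\xi=0\}$, and every sampled gradient vanishes at $w_{t_1}$. Hence $\dist(w_t,S)\ge\frac12$ for all $t$.\qed

\end{document}
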